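# FINITE TERMINATION IN LOW-RANK RECOVERY: A REDUCTION FROM RANDOM QUADRATIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a restricted isometry condition, Hard Thresholding Pursuit returns a sparse vector exactly after polynomially many arithmetic operations. We ask whether any algorithm can do the same for low-rank matrices. Suppose that an algorithm recovers a random $n\times n$ matrix of rank $r$ exactly from $m>n$ Gaussian measurements in $T$ arithmetic operations, with any positive probability and with unrestricted branching. We prove that $m$ random quadratic equations in $n$ unknowns with a planted solution can then be solved modulo a large random prime by a Boolean circuit of size polynomial in $T$, $m$, and $n$. Under a cryptographic hardness hypothesis for such systems, $T$ cannot be polynomial when $m\le n^{2-\varepsilon}$, even at rank one, although order $nr$ measurements suffice for geometric convergence. The reduction tolerates root extractions, hence singular value thresholding, at a price polynomial in the product of their degrees. At rank one and for $6n\le m\le n^2$, we show that $n^{O(n^2/m)}$ operations suffice. Finally, under a decision version of the hypothesis, we show that semidefinite feasibility cannot be decided in polynomial time in the real number model.

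**Key words.** low-rank recovery, thresholding, finite termination, arithmetic complexity, semidefinite programming

**AMS subject classifications.** 15A29, 65Y20, 68Q17, 90C22, 94A12

## 1. Introduction.

The theory of low-rank recovery follows that of Compressive Sensing closely. A matrix $X\in\mathbb R^{n\times n}$ of rank $r$ is observed through the numbers
$$y_i=\operatorname{tr}(A_i^\top X),\qquad 1\le i\le m.$$
If the $A_i$ are Gaussian and $m\ge Cnr$, the normalized measurement map is, with high probability, a restricted isometry on low-rank matrices [6]. Nuclear norm minimization then takes the place of Basis Pursuit, and thresholding iterations converge geometrically to $X$ [14].

One feature of the vector theory is missing from this picture. Foucart's Hard Thresholding Pursuit (HTP) [11] stops, and it stops at the exact solution. Bouchot, Foucart, and Hitczenko [5] showed that $O(s)$ iterations suffice for every $s$-sparse vector. The number of arithmetic operations is therefore polynomial in the dimensions, with no dependence on a tolerance or on the entries of the signal.

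We show that a matrix algorithm with the same property would solve random quadratic systems over large finite fields, a problem believed to be intractable. The reduction (Theorem 3.5) is unconditional and is not restricted to thresholding methods. The superpolynomial lower bounds drawn from it rest on hypotheses stated in Subsection 2.3. For Gaussian measurements and fixed $\varepsilon>0$, the outcome is as follows.

| Unknown | Measurements | Geometric convergence | Exact in polynomially many arithmetic operations |
|---|---|---|---|
| $s$-sparse vector in $\mathbb R^N$ | $Cs\ln(eN/s)$ | yes [11] | yes [5] |
| matrix of rank $r$ | $Cnr\le m\le n^{2-\varepsilon}$ | yes [14] | no, under (H1) |
| matrix of rank one | $\varepsilon n^2\le m\le n^2$ | yes [14] | yes (Appendix) |

The known obstructions to exact algorithms are of a different kind. Those based on algebraic degree [1, 17] apply when the solution is irrational in the data. Here it is rational, as the Appendix shows explicitly at rank one. Hardness results such as [12] concern worst-case instances that resist even approximate solution, whereas our instances are easy to approximate.

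Our tools are classical. Treating a generic computation as an identity and eliminating real constants are standard techniques in [4], and identities are tested modulo primes in [20]. The idea that short arithmetic programs have number-theoretic consequences appears in [16, 21]. To our knowledge, the link with finite termination of recovery algorithms is new.

Section 2 explains the idea and fixes the model. Section 3 contains the reduction and a quantitative version for approximate recovery. Section 4 treats semidefinite programming.

## 2. The reduction's rationale.

We first recall why HTP terminates, then describe the two problems that the reduction connects. Throughout, $n\ge3$, $1\le r\le n$, and $m>n$. The letters $C$ and $c$ denote positive constants, absolute unless stated otherwise, whose values may change from line to line.

### 2.1. Finite termination for vectors.

An HTP iteration selects a support $J$ by comparing moduli, then solves a least-squares problem on $J$. Once $J$ is correct, the nonzero entries of the signal are given by the rational expression $(A_J^\top A_J)^{-1}A_J^\top\mathbf y$. Sparse vectors form a finite union of subspaces. The restricted isometry property guides the comparisons to the right subspace, and linear algebra does the rest.

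Matrices of rank at most $r$, on the other hand, form the image of the single polynomial map $(U,V)\mapsto UV^\top$, so there is nothing for comparisons to select. A formula that returns $X$ on a set of positive measure must be an algebraic identity. It then remains valid over large finite fields, where no isometry property is available to help.

### 2.2. Programs.

An *instance* over a field $K$ is a tuple $\omega=(A_1,\dots,A_m,U,V)$ with $A_i\in K^{n\times n}$ and $U,V\in K^{n\times r}$. Its *solution* is $X=UV^\top$. Its *data* are the entries of the $A_i$ and the numbers $y_i=\operatorname{tr}(A_i^\top X)$. A real instance is *Gaussian* if the entries of $\omega$ are independent standard normal variables.

A *program* starts from the data and the constants $0$ and $1$. It performs a fixed list of steps of two kinds.

* An *arithmetic step* applies $+,-,\times$, or $\div$ to two earlier values. It has length one.
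* A *root step* of degree $e\ge2$ returns one root of $t^e+c_1t^{e-1}+\dots+c_e$, where the $c_j$ are earlier values. It has length $e$.

A fixed list of $n^2$ values forms the output. The *length* $T$ of the program is the sum of the lengths of its steps. Its *root degree* $\Delta$ is the product of the degrees of its root steps, so that $\Delta\le2^T$. A program without root steps has $\Delta=1$ and is called *rational*. We always write
$$S:=T+mn^2 .$$
An *execution* is a choice of roots in the algebraic closure of $K$ for which no division by zero occurs. The program *recovers* $\omega$ if some execution outputs $X$.

We say that an algorithm has *cost* $(T,\Delta)$ if each of its outputs comes from an execution of some program of length at most $T$ and root degree at most $\Delta$. The program and the roots may be selected in any way. Thus comparisons, stopping rules, and random bits are free, and the selection may even depend on $X$.

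Gradient methods, alternating least squares, and Gauss–Newton methods use only rational operations. A best rank-$r$ approximation of a matrix $Z$ takes $r$ root steps of degree $n$, which produce the largest eigenvalues of $Z^\top Z$. The remaining work is rational, since the eigenvectors need not be normalized. An algorithm performing $k$ such thresholdings therefore has $\Delta\le n^{rk}$.

### 2.3. Random quadratic systems.

Let $p$ be uniformly distributed among the primes in $[2^{L-1},2^L)$, which we call $L$-bit primes. Draw symmetric matrices $B_1,\dots,B_m\in\mathbb F_p^{n\times n}$ and a vector $\mathbf x\in\mathbb F_p^n$ uniformly and independently. The *planted system* is
$$\mathbf z^\top B_i\mathbf z=y_i\quad(1\le i\le m),\qquad\text{where } y_i:=\mathbf x^\top B_i\mathbf x. \tag{MQ}$$
Let $\mu(n,m)$ be the least size of a Boolean circuit which, for some $L\ge n$, maps $(p,B,\mathbf y)$ to a solution $\mathbf z$ with probability at least $1/2$. Let $\mu'(n,m)$ be defined in the same way for the task of distinguishing (MQ), with advantage at least $1/2$, from a system with uniformly random $\mathbf y$. We refer to the following unproved hypotheses.

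* **(H1)** For each $\varepsilon>0$, the minimum of $\mu(n,m)$ over $n<m\le n^{2-\varepsilon}$ grows faster than any power of $n$.
* **(H2)** There is $c>0$ such that $\mu(n,m)\ge2^{cn^2/m}$ whenever $n<m\le n^2$.
* **(H3)** The sequence $\mu'(n,2n)$ is not bounded by a polynomial in $n$.

Hardness assumptions of this type underlie multivariate cryptography, see e.g. [3]. Practical schemes mostly use small fields and $m=O(n)$, while we need large fields. There, the best methods known are linearization and Gröbner bases, whose expected cost is at least exponential in $n^2/m$ [2, 9]. Each conclusion below uses hardness only at the value of $m$ under consideration.

## 3. Theoretical results.

We first show that the success of a program does not depend on the field. We then derive the lower bound for exact recovery and extend it to very accurate approximations.

### 3.1. Changing the field.

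We begin by removing divisions.

**LEMMA 3.1.** *Every program of length $T$ can be converted into a division-free program of length at most $CS$, with root steps of the same degrees, that computes a matrix $P$ and a scalar $Q$ with the following property. Over any field, its executions with $Q\neq0$ correspond to the executions of the original program, and the output of the latter is $P/Q$.*

*Proof.* We represent each value by a pair $(a,b)$ standing for $a/b$, with $b=1$ for the initial values. An arithmetic step is carried out by the usual rule for fractions, in at most four operations.

For a root step with coefficients $a_j/b_j$, set $b:=b_1\cdots b_e$. If $b\ne0$, a number $\theta$ is a root of the original polynomial exactly when $a:=b\theta$ is a root of
$$t^e+\sum_{j=1}^e a_j\Big(\prod_{i\ne j}b_i\Big)b^{j-1}\,t^{e-j}.$$
Using prefix and suffix products, these coefficients are computed in $O(e)$ operations. We represent the result by $(a,b)$.

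Let $Q$ be the product of the denominators of all the values. For each output $(a,b)$, let the corresponding entry of $P$ be $a$ times the product of all the other denominators. Prefix and suffix products give $P$ and $Q$ in $O(S)$ operations. By induction on the steps, all denominators are nonzero exactly when the pairs describe an execution of the original program. □

Call a polynomial $h$ with integer coefficients *$D$-bounded* if, for every $\rho\ge2$, one has $|h|\le\rho^D$ whenever all its complex arguments have modulus at most $\rho$. The next observation is our source of such polynomials.

**LEMMA 3.2.** *Let $\rho\ge2$. If a division-free program of length at most $CS$ starts from complex values of modulus at most $\rho^{CS}$, then all its values have modulus at most $\rho^{D}$, where $D=2^{C'S}$ and $C'$ depends only on $C$.*

*Proof.* Suppose that the current values are bounded by $M\ge2$. A sum or difference is bounded by $2M$, a product by $M^2$, and a root of a monic polynomial with such coefficients by $1+M$. Hence each step at most squares the bound. □

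This applies to the data of any instance whose entries have modulus at most $\rho$, because $|y_i|\le n^2r\rho^3$.

**LEMMA 3.3.** *A nonzero $D$-bounded polynomial $h$, $D\ge1$, has degree at most $D$. If $p$ is a random $L$-bit prime and the arguments of $h$ are uniform in $\mathbb F_p$, then*
$$\mathbb P(h=0)\le C\,D\,L\,2^{-L}.$$

*Proof.* By Cauchy's estimate, the coefficient of a monomial of degree $d$ has modulus at most $\rho^{D-d}$ for all $\rho\ge2$. Thus $\deg h\le D$, and all coefficients have modulus at most $2^D$.

A fixed nonzero coefficient has at most $D$ prime divisors, whereas there are at least $c\,2^L/L$ primes with $L$ bits. For every other prime $p$, the reduction of $h$ is nonzero. By the Schwartz–Zippel lemma [20], it vanishes with probability at most $D/p\le 2D\,2^{-L}$. □

We now come to the zero–one law on which the reduction relies.

**THEOREM 3.4.** *For every program of length $T$, there is a nonzero $2^{CS}$-bounded polynomial $h\in\mathbb Z[\omega]$ for which one of the following holds:*

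(a) *over every field, the program recovers every instance with $h(\omega)\ne0$;*

(b) *over every field, the program recovers no instance with $h(\omega)\ne0$.*

*Proof.* Take $P$ and $Q$ from Lemma 3.1. With indeterminates $\lambda=(\lambda_0,\lambda_{jk})$, put
$$G_1:=\sum_{j,k}\lambda_{jk}(P_{jk}-X_{jk}Q),\qquad G_2:=G_1+\lambda_0Q .$$
When roots are counted with multiplicity, the division-free program has exactly $\Delta$ executions. With one more indeterminate $z$, consider
$$\chi_i:=\prod_{\text{executions}}(z-G_i),\qquad i=1,2. \tag{3.1}$$

We claim that $\chi_i$ is the value at $\omega$ of a polynomial in $\mathbb Z[\omega,\lambda,z]$ that does not depend on the field. Each value of the program is an integer polynomial in $\omega$ and in the roots chosen so far. The product over the roots of the last root step is symmetric in these roots. By the fundamental theorem on symmetric polynomials, which holds over $\mathbb Z$, these roots can be eliminated in favor of the coefficients of that step. Repeating the argument backwards through the root steps proves the claim.

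For an instance $\omega$ over any field, let $\nu_i(\omega)$ be the exponent of the largest power of $z$ that divides $\chi_i(\omega,\lambda,z)$ as a polynomial in $(\lambda,z)$. By (3.1), this is the number of executions for which the linear form $G_i$ in $\lambda$ is zero. So $\nu_1(\omega)$ counts the executions with $P=XQ$, and $\nu_2(\omega)$ counts those with $P=XQ$ and $Q=0$. In view of Lemma 3.1,
$$\text{the program recovers }\omega\iff\nu_1(\omega)>\nu_2(\omega). \tag{3.2}$$

Let $z^{\nu_i^*}$ be the largest power of $z$ dividing $\chi_i$ in $\mathbb Z[\omega,\lambda,z]$. Choose a nonzero coefficient $h_i\in\mathbb Z[\omega]$ of some monomial $\lambda^\alpha z^{\nu_i^*}$ in $\chi_i$, and set $h:=h_1h_2$. Over any field, $h(\omega)\ne0$ implies $\nu_i(\omega)=\nu_i^*$ for $i=1,2$. By (3.2), alternative (a) holds if $\nu_1^*>\nu_2^*$, and alternative (b) holds otherwise.

It remains to bound $h$. Let the entries of $\omega$ be complex numbers of modulus at most $\rho$, and let $z$ and the entries of $\lambda$ have modulus at most one. By Lemma 3.2, each factor in (3.1) has modulus at most $\rho^{2^{CS}}$. Since there are $\Delta\le2^T$ factors, the same bound holds for $\chi_i$ with a larger $C$. Cauchy's estimate in the variables $(\lambda,z)$ passes the bound to $h_i$, and hence, after enlarging $C$ again, to $h$. □

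### 3.2. Exact recovery of low-rank matrices.

The following theorem is the main result of the paper.

**THEOREM 3.5.** *Let $n\ge3$, $1\le r\le n$, and $m>n$. Suppose that an algorithm of cost $(T,\Delta)$ outputs $X$ with positive probability on a Gaussian instance, or on a random real instance with any other density. Then*
$$\mu(n,m)\le\big((T+mn^2)\,\Delta\big)^{C}. \tag{3.3}$$

*Proof.* The first step is to select one program. There are finitely many programs of length at most $T$. Hence one of them, of root degree at most $\Delta$, recovers a set of real instances that is not Lebesgue-null. This set is not contained in the zero set of the polynomial $h$ given by Theorem 3.4, so alternative (a) holds.

Take $L:=C_0S\ge n$, where $C_0$ is a large absolute integer. By Lemma 3.3, the program recovers a uniform instance over $\mathbb F_p$, for a random $L$-bit prime $p$, with probability at least $0.99$.

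The second step is to turn a planted system into such an instance. Note that $p$ is odd. Given $(p,B,\mathbf y)$, draw the following objects uniformly and independently over $\mathbb F_p$:

* skew-symmetric $n\times n$ matrices $K_1,\dots,K_m$;
* an invertible $n\times n$ matrix $R$;
* two $n\times(r-1)$ matrices $U'$ and $V'$.

Then compute
$$A_i:=(B_i+K_i)R^{-1},\qquad y_i':=y_i+\operatorname{tr}(A_i^\top U'V'^\top).$$
For the analysis, set $U:=[\,\mathbf x\,|\,U'\,]$ and $V:=[\,R\mathbf x\,|\,V'\,]$. Since $\mathbf x^\top K_i\mathbf x=0$, we have
$$\operatorname{tr}(A_i^\top UV^\top)=\mathbf x^\top A_iR\mathbf x+\operatorname{tr}(A_i^\top U'V'^\top)=y_i' .$$
We have thus obtained the data of $\omega=(A,U,V)$ without knowing $\mathbf x$.

Every matrix over $\mathbb F_p$ is uniquely the sum of a symmetric and a skew-symmetric matrix. Therefore, conditionally on $(\mathbf x,R,U',V')$, the $A_i$ are independent and uniform. Moreover, given $\mathbf x\ne0$, the vector $R\mathbf x$ is uniform among nonzero vectors. The law of $\omega$ is consequently within total variation distance $3p^{-n}$ of the uniform law. The program recovers $\omega$ with probability at least $0.98$.

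The third step is to run through the executions of the program. At a root step, we factor the polynomial over the current finite field, adjoin one root of each irreducible factor in turn, and continue. Branches that divide by zero are dropped. This visits every execution up to Galois conjugacy, which is enough because $X$ has its entries in $\mathbb F_p$.

There are at most $\Delta$ branches, and every field that occurs has degree at most $\Delta$ over $\mathbb F_p$. A polynomial of degree $e$ over $\mathbb F_q$ can be factored in expected time polynomial in $e$ and $\log q$ [7]. In expected time $(S\Delta)^{C}$, we therefore obtain a list of at most $\Delta$ matrices that contains $X$ whenever the program recovers $\omega$.

Finally, observe that
$$(X-U'V'^\top)(R^\top)^{-1}=\mathbf x\mathbf x^\top .$$
For each listed matrix with entries in $\mathbb F_p$, we form the left-hand side. We try to write it as $\mathbf z\mathbf z^\top$, which takes one square root in $\mathbb F_p$, and we test $\mathbf z$ in (MQ).

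Stopping after a constant multiple of the expected running time gives a probabilistic procedure that succeeds with probability at least $3/4$. We hard-wire the program and a best choice of the random bits. The result is a Boolean circuit of size $(S\Delta)^C$, which proves (3.3). □

Inserting the hypotheses of Subsection 2.3 into (3.3) gives the following statements.

**COROLLARY 3.6.** *Fix $\varepsilon>0$, and let $n<m\le n^{2-\varepsilon}$. Consider algorithms that recover a Gaussian instance exactly with positive probability.*

(i) *Under (H1), no such algorithm uses only polynomially many arithmetic operations, whatever the rank $r$.*

(ii) *Under (H2), and for large $n$, such an algorithm without root steps uses at least $2^{cn^2/m}$ operations.*

(iii) *Under (H2), and for large $n$, if such an algorithm uses polynomially many arithmetic operations together with $k$ exact rank-$r$ thresholdings, then*
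$$k\ge\frac{c\,n^2}{m\,r\ln n}.$$

*Here $c$ depends only on the constant in (H2).*

*Proof.* Take $\Delta=1$ in (3.3) for (i) and (ii), and $\Delta=n^{rk}$ for (iii). In the last two cases, terms of order $\ln n$ are negligible compared with $n^2/m\ge n^\varepsilon$. □

The natural analog of the $O(s)$ iterations of HTP would be $O(r)$ thresholdings. Part (iii) says that, under (H2), order $n/\ln n$ of them are needed already at rank one when $m=O(n)$. At rank one, the exponent in part (ii) is sharp up to a factor $\ln n$, as shown in the Appendix.

The genericity of the measurements is essential. Forbes and Shpilka [10] constructed $O(nr)$ special measurements from which exact recovery takes polynomially many operations.

*Remark:* A fixed finite set of real constants does not help. Such constants lie in a field $\mathbb Q(\tau)(\alpha)$, where $\tau$ is a tuple of algebraically independent reals and $\alpha$ is algebraic over $\mathbb Q(\tau)$. They are produced from $\tau$ by a fixed program with at most one root step. We may treat $\tau$ as additional coordinates of $\omega$ and of the data in Theorem 3.4. By algebraic independence, $h$ remains a nonzero polynomial in the other coordinates at the given value of $\tau$. The proof of Theorem 3.5 then goes through with $\tau$ drawn at random in $\mathbb F_p$, and with $C$ depending on the constants.

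### 3.3. Approximate recovery.

An algorithm could conceivably fail to be exact while making an error too small to matter at any scale. We now bound how small the error can be. The estimate has the same form as Renegar's lower bound for approximating polynomial zeros [19].

**THEOREM 3.7.** *There is an absolute constant $C$ with the following property. If $S^C<\mu(n,m)$, then, with probability at least $1-2^{-S}$ over a Gaussian instance, every rational program of length at most $T$ that is defined on the instance has an output $\widehat X$ satisfying*
$$\|\widehat X-X\|_F\ge2^{-2^{CS}}. \tag{3.4}$$

*Proof.* Fix such a program. The quantities $P_{jk}$ and $Q$ of Lemma 3.1 are now integer polynomials in $\omega$. We may assume that $Q\neq0$, since otherwise the program is nowhere defined. By Theorem 3.5, one of the polynomials $g:=P_{jk}-X_{jk}Q$ is nonzero.

By Lemma 3.2, both $g$ and $Q$ are $D$-bounded with $D=2^{C_1S}$. There are at most $(CS)^{CS}$ rational programs of length at most $T$. We take $C_1$ large enough for this number to be at most $2^D$.

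We next note that $\mathbb E\,g^2\ge1$. Indeed, expand $g$ in products of monic Hermite polynomials. These products are orthogonal and have norm at least one. The coefficients of highest total degree are the same as in the monomial expansion, so one of them is a nonzero integer.

The Carbery–Wright inequality [8] states that a nonzero polynomial $g$ of degree at most $D$ in Gaussian variables satisfies
$$\mathbb P\big(|g|\le t\,(\mathbb E\,g^2)^{1/2}\big)\le C\,D\,t^{1/D},\qquad t>0 .$$
With $t=2^{-4D^2}$, we get $\mathbb P(|g|\le2^{-4D^2})\le CD\,2^{-4D}$. Summed over all programs, this is at most $2^{-S-1}$ if $C_1$ is large.

The instance has at most $2S$ entries. By Chebyshev's inequality, they all have modulus at most $2^S$, except with probability $2S\,4^{-S}\le2^{-S-1}$. In that case $|Q|\le2^{SD}$ for every program. Outside the two exceptional events, we obtain
$$\|\widehat X-X\|_F\ge|g|/|Q|\ge2^{-4D^2-SD},$$
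and (3.4) follows. □

In other words, a rational algorithm that reaches a small accuracy $\eta$ with probability at least $1/2$ must satisfy
$$T+mn^2\ \ge\ c\,\min\big\{\ln\ln(1/\eta),\ \mu(n,m)^{c}\big\}.$$
Gauss–Newton methods converge quadratically near the solution, see e.g. [22]. Their dependence on $\eta$ is thus optimal, up to factors polynomial in the dimensions, until the operation count reaches $\mu(n,m)^c$.

## 4. Consequences for semidefinite programming.

For $m\ge Cnr$, the matrix $X$ is, with high probability, the unique matrix of least nuclear norm consistent with the measurements [6]. Under (H1), Corollary 3.6 therefore excludes solving this convex program exactly in polynomially many arithmetic operations.

The method also applies when only a yes-or-no answer is required. Given real symmetric $n\times n$ matrices $B_i$ and a vector $\mathbf y\in\mathbb R^m$, the semidefinite feasibility problem asks:
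$$\text{is there }Z\succeq0\text{ with }\operatorname{tr}(B_iZ)=y_i\text{ for all }1\le i\le m\,? \tag{SDF}$$
In the real number model [4], an algorithm is deterministic, performs arithmetic operations, branches only on signs, and may use finitely many real constants. Ramana [18] proved that (SDF) lies in both NP and coNP in this model, so NP-hardness is not expected to settle its complexity.

**THEOREM 4.1.** *Let $m>n\ge3$. If an algorithm in the real number model decides (SDF) in at most $T$ steps, then*
$$\mu'(n,m)\le(T+mn^2)^C,$$
*where $C$ depends only on the constants of the algorithm. In particular, under (H3), (SDF) cannot be decided in polynomial time in this model.*

*Proof.* We first find a nonempty open set of pairs $(B,\mathbf x)$ for which the feasible vector $\mathbf y=(\mathbf x^\top B_i\mathbf x)_i$ is a limit of infeasible vectors. Start from $\mathbf x=\mathbf e_1$ and $B_1=I-\mathbf e_1\mathbf e_1^\top$. Choose the other symmetric matrices so that $B_{j+1}\mathbf e_1=\mathbf e_j$ for $1\le j\le n$.

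Near this point, the vectors $B_2\mathbf x,\dots,B_{n+1}\mathbf x$ form a basis and $B_1\mathbf x$ is small. Hence there is $\mathbf w\in\mathbb R^m$, close to $(1,0,\dots,0)$, such that $W:=\sum_iw_iB_i$ satisfies $W\mathbf x=0$. Being close to $I-\mathbf e_1\mathbf e_1^\top$, the matrix $W$ has $n-1$ positive eigenvalues, so $W\succeq0$. Every feasible $\mathbf y'$ thus satisfies $\langle\mathbf w,\mathbf y'\rangle\ge0$, while $\langle\mathbf w,\mathbf y\rangle=0$. It follows that $\mathbf y-t\mathbf w$ is infeasible for all $t>0$.

We now follow the algorithm on such an input $(B,\mathbf y)$. As in Lemma 3.1, each value along its path is a quotient of two polynomials in $(B,\mathbf y)$, and the denominators are nonzero at the input. Suppose that every numerator were either identically zero or nonzero at the input. Then all signs would be locally constant, and the algorithm would accept $\mathbf y-t\mathbf w$ for small $t>0$. This is impossible, so some nonzero numerator vanishes at the input.

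Only finitely many numerators occur in $T$ steps. One of them, say $g\ne0$, therefore vanishes for a set of pairs $(B,\mathbf x)$ of positive measure. Consequently,
$$g\big(B,(\mathbf x^\top B_i\mathbf x)_i\big)=0\quad\text{identically in }(B,\mathbf x). \tag{4.1}$$

Next, we remove the constants. Write the field that they generate as $\mathbb Q(\tau)(\alpha)$, with $\tau$ algebraically independent. After rescaling $\alpha$, its minimal polynomial is monic, of some degree $e$, with coefficients in $\mathbb Z[\tau]$. Each constant is a quotient of two elements of $\mathbb Z[\tau,\alpha]$, so we may take the coefficients of $g$ in this ring. Write
$$g=\sum_{j<e}g_j\alpha^j,\qquad g_j\in\mathbb Z[\tau,B,\mathbf y].$$
Since $1,\alpha,\dots,\alpha^{e-1}$ are linearly independent over $\mathbb Q(\tau)$, every $g_j$ satisfies (4.1) with $\tau$ regarded as indeterminates. At least one $g_j$ is nonzero. By computing with coordinates in this basis, we obtain it from a division-free rational program of length $O(S)$. By Lemma 3.2, it is $2^{CS}$-bounded.

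Finally, take $L=C_0S$ with $C_0$ large. Given a system modulo $p$, draw $\tau$ at random and accept if $g_j(\tau,B,\mathbf y)=0$. A planted system is always accepted, by (4.1). A system with uniform $\mathbf y$ is accepted with probability at most $1/4$, by Lemma 3.3. Fixing the random bits gives the required circuit. □

## 5. Conclusion.

We have shown that exact low-rank recovery from Gaussian measurements is, in terms of arithmetic operations, at least as hard as solving random quadratic systems modulo large primes. If these systems are hard, the finite termination of Hard Thresholding Pursuit has no efficient arithmetic counterpart for matrices until the number of measurements is nearly $n^2$.

The result has three limitations. The superpolynomial bounds are conditional. They concern operation counts, and do not exclude algorithms for rational data whose running time grows with the bit length. Finally, because of the factor $\Delta$ in (3.3), we do not rule out termination after a polynomial number of exact singular value thresholdings that exceeds the bound in Corollary 3.6(iii).

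## Appendix.

We prove the upper bound announced after Corollary 3.6. The algorithm is the linearization method of [9], adapted to bilinear equations. Rigorous polynomial-time guarantees for related methods, when $m$ is a large enough fraction of $n^2$, are given in [15].

**THEOREM A.1.** *If $r=1$ and $6n\le m\le n^2$, then almost every real instance can be recovered exactly in $n^{Cn^2/m}$ arithmetic operations.*

*Proof.* Write $X=\mathbf u\mathbf v^\top$ and set $k:=\lceil n^2/(m-5n)\rceil$. Then $k\le n$ and $k\le7n^2/m$. It is enough to prove almost sure recovery of a Gaussian instance, so we may assume that $y_m\ne0$ and $u_1\ne0$. The bilinear forms
$$f_i(\xi,\zeta):=\xi^\top(y_mA_i-y_iA_m)\,\zeta,\qquad 1\le i<m,$$
vanish at $(\mathbf u,\mathbf v)$.

Let $\mathcal F$ be the space of polynomials that are homogeneous of degree $k$ in $\xi$ and linear in $\zeta$. Let $\mathcal W\subseteq\mathcal F$ be spanned by the products $\xi^\alpha f_i$ with $|\alpha|=k-1$. We claim that $\mathcal W$ almost surely has codimension one.

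Granting the claim, Gaussian elimination finds a nonzero functional $\Lambda$ on $\mathcal F$ that vanishes on $\mathcal W$. This takes $n^{Ck}$ operations, because both $\dim\mathcal F$ and the number of spanning products are at most $n^{k+1}$. The functional $\Lambda$ must be a multiple of evaluation at $(\mathbf u,\mathbf v)$. Hence the matrix with entries $\Lambda(\xi_1^{k-1}\xi_j\zeta_\ell)$ is a nonzero multiple of $X$, and $y_m$ determines the factor.

To prove the claim, condition on $\mathbf u$, $\mathbf v$, and $A_m$. Let $\mathcal H$ be the space of bilinear forms vanishing at $(\mathbf u,\mathbf v)$. The map $A_i\mapsto f_i$ is linear and onto $\mathcal H$, so $(f_1,\dots,f_{m-1})$ has a density on $\mathcal H^{m-1}$. The codimension of $\mathcal W$ is always at least one, and equality amounts to the nonvanishing of a minor. It therefore suffices to exhibit one tuple in $\mathcal H^{m-1}$ for which equality holds.

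After linear changes of variables, we may assume that $\mathbf u=\mathbf v=\mathbf e_n$. Split $\zeta_1,\dots,\zeta_{n-1}$ into $\lceil(n-1)/k\rceil$ blocks of size at most $k$. To each block, associate the polynomial $b(t)$ of degree less than $k$ whose coefficients are the variables of the block. Also put $a(t):=\sum_{j<n}\xi_jt^{j-1}$. We take the following forms:

* $\xi_n\zeta_j$ and $\xi_j\zeta_n$, for all $j<n$;
* the coefficients of $a(t)b(t)$, for all blocks.

They belong to $\mathcal H$, and their number is at most
$$2(n-1)+(n/k+1)(n+k)\le5n-2+n^2/k\le m-2 .$$
We complete the tuple with zero forms.

The Dedekind–Mertens lemma [13] states that, if $\mathfrak c(\cdot)$ denotes the ideal generated by the coefficients of a polynomial and $\deg b<k$, then
$$\mathfrak c(a)^k\,\mathfrak c(b)=\mathfrak c(a)^{k-1}\,\mathfrak c(ab).$$
It shows that $\mathcal W$ contains every monomial of $\mathcal F$ involving neither $\xi_n$ nor $\zeta_n$. Every other monomial of $\mathcal F$, except $\xi_n^k\zeta_n$, is divisible by some $\xi_n\zeta_j$ or $\xi_j\zeta_n$ with $j<n$. Hence $\mathcal W$ has codimension one, as claimed. □
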